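# Asymptotic tracking despite measurement noise by randomized funnel control of stable systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback which drives the measured tracking error to zero copies the measurement noise to the true output. We show that model-free control can avoid this. We consider unknown nonlinear systems with known relative degree and positive definite high-frequency gain, whose dynamics and internal dynamics are exponentially incrementally stable. The reference is known in advance and has bounded derivatives, but is otherwise arbitrary. The noise is any locally Lipschitz function of time bounded by less than a third of the funnel radius, with no statistical or spectral assumption. We construct a randomized funnel controller which keeps the true error in the funnel and for which, almost surely, only the time average of the noise contributes to the asymptotic error. Noise with zero time average thus disappears from both error and input. For stable linear systems, a variant removes the average as well. We also prove that randomization is necessary, that the average cannot be removed in the nonlinear class, and that no controller attenuates the worst-case noise for an unstable linear minimum phase system. The construction is an existence proof and gives no convergence rate.

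## 1 Introduction

Funnel control originates in [2] and is surveyed in [3]. From structural knowledge of a system alone, it confines the tracking error to a prescribed region. Its main practical weakness is its sensitivity to measurement noise, see [4]. The weakness is most severe when asymptotic tracking is enforced by a funnel which shrinks to zero, as in [5, 6, 7].

Berger, Hackl and Trenn [1] avoid the shrinking funnel by adding an internal model [8] of the known reference. For linear systems, references generated by a linear differential equation and a sufficiently large gain, they obtain asymptotic tracking in the absence of noise. They observe that this design should be less sensitive to noise and leave a rigorous analysis open. We address the question behind their observation: *how insensitive to measurement noise can a model-free funnel controller be?*

One would expect the sensor to limit the accuracy. Noise may resemble the reference, so filtering cannot remove it, and without a model there seems to be nothing to check the sensor against. This expectation is correct for deterministic controllers and for unstable linear systems (Theorem 5.1). It is false otherwise, in the following sense.

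- For exponentially incrementally stable nonlinear systems of the class in Section 1.1, a randomized funnel controller almost surely removes everything but the time average of the noise (Theorem 4.1). It uses high-gain feedback only finitely often.
- For linear minimum phase systems, the infimum of the achievable asymptotic gains from noise to error is 0 if the system is stable and 1 if it is not (Theorems 4.2 and 5.1).

These results require that the reference is known in advance, and that the noise is small relative to the funnel and independent of the controller's random choices.

That random test signals average out arbitrary noise is a known idea. It has been developed for regression, static optimization and the control of linear systems by Granichin and coauthors [9, 10, 11], see also [12]. Vanishing excitation is classical in stochastic adaptive control [13]. Nonparametric control of stable fading memory systems towards periodic outputs is studied in [14]. We also borrow the use of funnel control as a safeguard for a learning component [15], and the search through a dense set of candidates [16].

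The new difficulty is that the system is nonlinear and has no parametrization, while the test signals must vanish for the error to converge. Such tests only compare the responses to uniformly close inputs, and local comparisons need not determine a function globally (cf. [17]). Lemma 2.2 shows by an entropy argument that for exponentially fading memory they do, up to one additive constant. To our knowledge, asymptotic tracking under arbitrary noise has not been obtained before for nonparametric nonlinear systems, with or without prescribed performance.

### 1.1 System class

We consider systems
$$
y^{(r)}=f(x)+\Gamma(x)u,\qquad \dot\eta=q(x),\qquad x=(y,\dot y,\dots,y^{(r-1)},\eta),\quad x(0)=x^0, \tag{1}
$$
with $u(t),y(t)\in\mathbb R^m$. The controller knows $m$ and $r$. It does not know $f,\Gamma,q,x^0$ or the dimension of $\eta$.

**Definition 1.1.** A system $\dot\chi=g(\chi,w)$ is *forgetting* if for every $R>0$ there are $\Lambda,\lambda>0$ with the following property. All solutions with $\|\chi(0)\|\le R$ and $\|w\|_\infty\le R$ are global and bounded by $\Lambda$, and any two of them satisfy
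$$
\|\chi_1(t)-\chi_2(t)\|\le \Lambda \mathrm e^{-\lambda t}\|\chi_1(0)-\chi_2(0)\|+\Lambda\int_0^t \mathrm e^{-\lambda(t-s)}\|w_1(s)-w_2(s)\|\,ds. \tag{2}
$$

This is a semiglobal form of exponential incremental stability, cf. [18].

**Definition 1.2.** System (1) belongs to $\mathcal N_{m,r}$ if $f,\Gamma,q$ are locally Lipschitz, $\Gamma(x)+\Gamma(x)^\top$ is positive definite for all $x$, and $\dot\eta=q(x)$ with input $(y,\dots,y^{(r-1)})$ is forgetting. It belongs to $\mathcal S_{m,r}$ if, in addition, (1) with input $u$ is forgetting.

As in [1], let $\Sigma_{m,r}$ be the class of linear minimum phase systems $(A,B,C)$ with strict relative degree $r$ and positive definite $\Gamma=CA^{r-1}B$. In Byrnes–Isidori form they belong to $\mathcal N_{m,r}$. They belong to $\mathcal S_{m,r}$ exactly if $A$ is Hurwitz.

### 1.2 Control objective

The available measurements are $y^{(i)}+n_i$, $i=0,\dots,r-1$. The *true* error $e=y-y_{\rm ref}$ is to satisfy $\|e(t)\|<\psi_1(t)$ for a given $\psi_1$ in
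$$
\Psi:=\{\psi\in W^{1,\infty}(\mathbb R_{\ge0},\mathbb R)\mid \inf\psi>0\},
$$
and it should converge to zero. Following [1], we fix $k_1,\dots,k_{r-1}>0$ and put
$$
e_1=e,\qquad e_{i+1}=\dot e_i+k_ie_i,\qquad p(s)=\prod_{i=1}^{r-1}(s+k_i)=\sum_{i=0}^{r-1}p_is^i .
$$
Then $e_r=p(\frac d{dt})e$, and its measured value is
$$
z=e_r+n,\qquad n:=\sum_{i=0}^{r-1}p_in_i. \tag{3}
$$
For $r=1$ this is simply $z=e+n_0$.

A *controller* is a causal measurable rule which produces a locally bounded input from the measurements and a random seed, such that the closed loop has a unique solution on each interval $[0,T]$. It may depend on the whole reference. It is *deterministic* if it ignores the seed.

### 1.3 Class of reference and noise signals

Any $y_{\rm ref}\in W^{r+1,\infty}(\mathbb R_{\ge0},\mathbb R^m)$ is allowed. The noise is *admissible* if the $n_i$ are locally Lipschitz and $\|n\|_\infty\le\nu$, where $\nu$ is known. Its running average is
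$$
\bar n(t):=\frac1t\int_0^tn(s)\,ds .
$$
The noise is a fixed function of time. It may be chosen with full knowledge of the system, the reference and the controller, but not of the seed. By Fubini's theorem, random noise independent of the seed is covered as well.

## 2 Internal models and their calibration

Put $\xi=p(\frac d{dt})y$ and $\rho=p(\frac d{dt})y_{\rm ref}$, so that $e_r=\xi-\rho$. Extend $\rho$ to an element of $W^{2,\infty}(\mathbb R,\mathbb R^m)$. With $\zeta=(y,\dots,y^{(r-2)},\eta)$, we use $(\xi,\zeta)$ as linear coordinates for $x$. Then (1) reads
$$
\dot\xi=a(x)+\Gamma(x)u,\qquad \dot\zeta=g(\zeta,\xi). \tag{4}
$$
Since $p$ is Hurwitz, the second equation is a cascade of two forgetting systems, and hence forgetting.

For each bounded input on $\mathbb R$, a forgetting system has exactly one solution which is bounded on $\mathbb R$. Indeed, by (2) the solutions starting from zero at times tending to $-\infty$ converge, and (2) also gives uniqueness. Let $\zeta_w$ be this solution of $\dot\zeta=g(\zeta,w)$, and define
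$$
F[w]:=\Gamma(w,\zeta_w)^{-1}\big(\dot w-a(w,\zeta_w)\big).
$$
For a system in $\mathcal S_{m,r}$, let $P[v]$ be the $\xi$-component of the bounded solution of (4) with input $v$. The operators $P$ and $F$ are causal, commute with time shifts and are inverse to each other. In particular, $F[\rho]$ is the ideal input.

By Definition 1.1, for every $R$ there are $\Lambda,\lambda>0$ such that, for inputs $v,v'$ bounded by $R$,
$$
\|P[v]\|_\infty\le\Lambda,\qquad \|P[v](t)-P[v'](t)\|\le\Lambda\int_{-\infty}^t\mathrm e^{-\lambda(t-s)}\|v(s)-v'(s)\|\,ds. \tag{5}
$$
Every solution of (4) with $\|x(t_0)\|\le R$ and $\|u\|\le R$ on $[t_0,t]$ satisfies
$$
\|\xi(t)-P[v](t)\|\le\Lambda\mathrm e^{-\lambda(t-s)}+\Lambda\sup_{[s,t]}\|u-v\|,\qquad t_0\le s\le t. \tag{6}
$$
If $w,w'\in C^1$ and their derivatives are bounded by $R$, then $\|F[w]\|_\infty\le\Lambda$ and, with $\Delta=w-w'$,
$$
\|F[w](t)-F[w'](t)\|\le\Lambda\Big(\|\Delta(t)\|+\|\dot\Delta(t)\|+\int_{-\infty}^t\mathrm e^{-\lambda(t-s)}\|\Delta(s)\|\,ds\Big). \tag{7}
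$$

Our internal model consists of the signals which nearly repeat whenever the reference does. Let
$$
d(t,s):=\sup_{\tau\ge0}\frac{\|\rho(t-\tau)-\rho(s-\tau)\|+\|\dot\rho(t-\tau)-\dot\rho(s-\tau)\|}{1+\tau},
$$
$$
\mathcal V_N:=\{v:\mathbb R\to\mathbb R^m\mid \|v\|_\infty\le N,\ \|v(t)-v(s)\|\le N\,d(t,s)\ \text{ for all }s,t\}.
$$
We have $d(t,s)\le L_\rho|t-s|$ with $L_\rho=\|\dot\rho\|_\infty+\|\ddot\rho\|_\infty$. By the Arzelà–Ascoli theorem, $(\mathbb R,d)$ is totally bounded, and hence so is $\mathcal V_N$ in the supremum norm. These sets depend only on $\rho$.

**Lemma 2.1.** *Consider a system in $\mathcal S_{m,r}$, let $R_0>0$, and let $c,c'$ range over the constant vectors of norm at most $R_0$.*

*(a) There is $N$ such that $F[\rho+c]\in\mathcal V_N$ for all $c$.*

*(b) For every $N$ there are $\Lambda,\lambda>0$ such that, if $v\in\mathcal V_N$, $0<\delta\le1$ and $\|P[v]-\rho-c\|\le\delta$ on $[T,\infty)$, then*
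$$
\|v(t)-F[\rho+c'](t)\|\le\Lambda\big(\sqrt\delta+\|c-c'\|+\mathrm e^{-\lambda(t-T)}\big),\qquad t\ge T .
$$

*Proof.* For (a), apply (7) at time 0 to $\rho(t+\cdot)+c$ and $\rho(s+\cdot)+c$, and note that $\int_0^\infty(1+\tau)\mathrm e^{-\lambda\tau}d\tau<\infty$.

For (b), let $E=P[v]-\rho$. By (4), $\dot E$ is bounded and Lipschitz, with constants uniform in $v\in\mathcal V_N$. Comparing $\dot E(t)$ with the difference quotient of step $\sqrt\delta$ gives $\|\dot E\|\le\Lambda\sqrt\delta$ on $[T,\infty)$. Now apply (7) to $v=F[\rho+E]$ and $F[\rho+c']$, splitting the integral at $T$. ∎

The right element of the internal model must be found with an unreliable sensor. Fix $b\ge1$. Let $\mathcal K$ be the set of *histories* $w:(-\infty,0]\to\mathbb R^m$ which are bounded by $b$ and have Lipschitz constant at most $b$. It is a compact metric space under locally uniform convergence. For a signal $w$ we write $w^t:=w(t+\cdot)|_{(-\infty,0]}$.

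For $M\ge1$, let $\mathcal D_M$ be the set of maps $G:\mathcal K\to\mathbb R^m$ with
$$
\|G(w)\|\le M,\qquad \|G(w)-G(w')\|\le M\int_{-\infty}^0\mathrm e^{s/M}\|w(s)-w'(s)\|\,ds .
$$
This set is compact in the supremum norm. By (5), the map $D(w):=P[w](0)$ lies in $\mathcal D_M$ for large $M$, and $P[v](t)=D(v^t)$ whenever $v^t\in\mathcal K$.

For the rest of this section, let $\varepsilon\in(0,1]$, and let $v:\mathbb R\to\mathbb R^m$ be bounded by $b-1$ with Lipschitz constant at most $b$. Let $\Omega\subseteq\mathcal K$ be the set of limit points of $v^t$ as $t\to\infty$. It is nonempty, compact and connected, and $w\in\Omega$ implies $w^s\in\Omega$ for $s\le0$. The pairs of histories that we can compare experimentally form the compact set
$$
\Pi:=\{(w^+,w^-)\in\mathcal K\times\Omega\mid \|w^+-w^-\|_\infty\le\varepsilon\}.
$$
The set $\Omega$ is connected only in the locally uniform topology, and its points need not be joined by chains of such pairs. The next lemma overcomes this.

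**Lemma 2.2 (rigidity).** *If $G\in\mathcal D_M$ satisfies $G(w^+)=G(w^-)$ for all $(w^+,w^-)\in\Pi$, then $G$ is constant on $\Omega$.*

*Proof.* Treating the components separately, we may assume that $G$ is scalar.

*Step 1: We show shift invariance.* For $w\in\Omega$ and $-\varepsilon/b\le s\le0$ we have $(w^s,w)\in\Pi$. By iteration, $G(w^s)=G(w)$ for all $s\le0$.

*Step 2: We show that $w,w'\in\Omega$ with $\|w-w'\|\le\varepsilon$ on $[-L,0]$ satisfy*
$$
|G(w)-G(w')|\le2bM^2\mathrm e^{-L/M}. \tag{8}
$$
Let $w''$ equal $w'$ on $[-L,0]$ and $w+w'(-L)-w(-L)$ on $(-\infty,-L]$. Then $(w'',w)\in\Pi$, so $G(w)=G(w'')$. Since $w''$ and $w'$ agree on $[-L,0]$, the definition of $\mathcal D_M$ gives (8).

*Step 3: We count words.* Partition $\{w|_{[-1,0]}\mid w\in\mathcal K\}$ into finitely many cells of diameter at most $\varepsilon$. For $L\in\mathbb N$, the *$L$-word* of $w$ lists the cells which contain the restrictions of $w^0,w^{-1},\dots,w^{-(L-1)}$. Elements of $\Omega$ with the same $L$-word satisfy (8).

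Suppose that $G$ is not constant on $\Omega$. Then $G(\Omega)$ is an interval of positive length. For a closed subinterval $U$ of positive length, let $W(U,L)\ge1$ be the number of $L$-words of those $w\in\Omega$ with $G(w)\in U$. Step 1 implies
$$
W(U,lL)\le W(U,L)^l,\qquad l\in\mathbb N .
$$
Let $h_*\ge0$ be the infimum of $L^{-1}\log W(U,L)$ over all $U$ and $L$. Fix $U,L$ for which this quantity is less than $h_*+\frac1{2M}$.

There is $\alpha_0>0$ such that, for all large $l$, the interval $U$ contains at least $\alpha_0\mathrm e^{lL/M}$ closed intervals of positive length whose mutual distances exceed $2bM^2\mathrm e^{-lL/M}$. By (8), their sets of $lL$-words are pairwise disjoint. One of them, $U'$, therefore satisfies
$$
W(U',lL)\le\alpha_0^{-1}\mathrm e^{-lL/M}\,W(U,L)^l .
$$
Hence
$$
\frac{\log W(U',lL)}{lL}<h_*-\frac1{2M}-\frac{\log\alpha_0}{lL},
$$
which is less than $h_*$ for large $l$. This contradicts the definition of $h_*$. ∎

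Consequently, an arbitrarily small random perturbation of $v$ identifies the system near $v$ up to an additive constant, whatever the noise.

**Lemma 2.3 (calibration).** *Let $\delta\in(0,1)$, $M\ge1$ and $T\ge0$. There is an experiment, independent of the system, which consists of*

- *an integer $T'>T$ and an input $u$ on $[T,T']$, determined by finitely many fair coin tosses, with $\|u\|\le b$ and $\|u-v\|\le2\varepsilon$, and*
- *a rule which uses the tosses and finitely many samples of $z$ to select $\hat D$ from a finite subset of $\mathcal D_M$,*

*and which has the following property. Consider a system in $\mathcal S_{m,r}$, and suppose that $M\ge\max\{\Lambda,1/\lambda\}$, where $\Lambda,\lambda$ are the constants in (5), (6) for some $R\ge\max\{b,\|x(T)\|\}$. Then, for every admissible noise, with probability at least $1-\delta$ the map $G=\hat D-D$ satisfies*
$$
\|G(w^t)-G(v^s)\|\le\delta \tag{9}
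$$
*for all $s,t\ge T'$ and all signals $w$ with $w^t\in\mathcal K$ and $\|w-v\|\le\varepsilon$ on $[t/2,t]$.*

*Proof. Step 1: We show that finitely many comparisons suffice.* Let $(w_i^+,w_i^-)_{i\in\mathbb N}$ be dense in $\Pi$. We claim that there is $I\in\mathbb N$ such that, with $\alpha=1/I$, every $G\in\mathcal D_M$ with
$$
\|G(w_i^+)-G(w_i^-)\|\le\alpha,\qquad i=1,\dots,I, \tag{10}
$$
satisfies (9) with $\delta/2$ in place of $\delta$, for all $s,t\ge I$ and all $w$ as in the statement.

Otherwise there is a counterexample $(G_I,s_I,t_I,w_I)$ for each $I$. Along a subsequence,
$$
G_I\to G\in\mathcal D_M,\qquad v^{s_I}\to w^\circ\in\Omega,\qquad (w_I^{t_I},v^{t_I})\to(w^+,w^-)\in\Pi,
$$
and $\|G(w^+)-G(w^\circ)\|\ge\delta/2$. By (10), density and continuity, $G$ satisfies the hypothesis of Lemma 2.2. Thus $G(w^+)=G(w^-)=G(w^\circ)$, a contradiction.

*Step 2: We define the experiment.* Choose $L>0$ and $J\in\mathbb N$ with
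$$
2M\mathrm e^{-L/M}\le\frac\alpha4,\qquad J\ge\frac{64\,I\,(M+\nu)^2}{\delta\alpha^2}.
$$
Since $w_i^-\in\Omega$, there are times $t_{il}>T+L$, for $i\le I$ and $l\le J$, with mutual distances greater than $L$ and with $\|v^{t_{il}}-w_i^-\|\le\varepsilon$ on $[-L,0]$. Let $T'\ge I$ be an integer exceeding all of them.

Toss independent fair coins $\sigma_{il}\in\{+1,-1\}$. Apply $u(t_{il}+s)=w_i^{\sigma_{il}}(s)$ for $s\in[-L,0]$, and $u=v$ outside these windows. Compute
$$
\Delta_i:=\frac2J\sum_{l=1}^J\sigma_{il}\,\big(z(t_{il})+\rho(t_{il})\big).
$$
From a fixed finite $\frac\alpha4$-net of $\mathcal D_M$, select the first $\hat D$ which minimizes $\max_i\|\hat D(w_i^+)-\hat D(w_i^-)-\Delta_i\|$.

*Step 3: We estimate the error.* The assumption on $M$ gives $D\in\mathcal D_M$. Put
$$
d_i=D(w_i^+)-D(w_i^-),\qquad m_i=\tfrac12\big(D(w_i^+)+D(w_i^-)\big).
$$
By (6), whatever the other coins show, $\xi(t_{il})$ differs from $m_i+\frac12\sigma_{il}d_i$ by at most $M\mathrm e^{-L/M}$. Since $z+\rho=\xi+n$,
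$$
\|\Delta_i-d_i\|\le\frac\alpha4+\Big\|\frac2J\sum_{l=1}^J\sigma_{il}\big(m_i+n(t_{il})\big)\Big\|.
$$
The vectors $m_i+n(t_{il})$ do not depend on the coins, so the last term has second moment at most $4(M+\nu)^2/J$. By Chebyshev's inequality, with probability at least $1-\delta$ we have $\|\Delta_i-d_i\|\le\alpha/2$ for all $i$.

On this event, the net element closest to $D$ has misfit at most $\alpha$, and therefore so does $\hat D$. Hence $\frac12(\hat D-D)\in\mathcal D_M$ satisfies (10), and Step 1 gives (9). ∎

## 3 Controller design

The design parameters are $k_1,\dots,k_r>0$ and $\psi_1,\dots,\psi_r\in\Psi$, subject to

- **(K1)** $\dot\psi_i+k_i\psi_i\ge\psi_{i+1}$ almost everywhere, for $i<r$;
- **(K2)** $\|e_i(0)\|<\psi_i(0)$ for $i<r$, and $\|e_r(0)\|+2\nu<\psi_r(0)$;
- **(K3)** $\theta:=\frac14(\inf\psi_r-3\nu)>0$.

The first two conditions are adapted from [1]. The controller alternates between *recoveries* and *trials*, and starts with a recovery.

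**Recovery.** A recovery starting at time $t_a$ lasts one unit of time. It applies funnel control to the measured error:
$$
\boxed{\;u=-kz,\qquad k=\frac{k_r}{1-\|z\|^2/\beta^2},\qquad \beta(t_a+s)=(1-s)\big(\psi_r(t_a+s)-\nu\big)+s\theta .\;} \tag{11}
$$

**Trial.** For $N,j\in\mathbb N$, fix a finite $j^{-3}$-net $\mathcal V_{N,j}$ of $\mathcal V_N$. Let $\mathcal H$ be the countable set of continuous, compactly supported, piecewise linear functions $\mathbb R_{\ge0}\to\mathbb R^m$ with rational nodes and nodal values. Fix a probability distribution which gives positive mass to every quadruple
$$
(N,j_0,v_{j_0},h),\qquad N\in\mathbb N,\quad j_0\ge4,\quad v_{j_0}\in\mathcal V_{N,j_0},\quad h\in\mathcal H .
$$
A trial starting at time $t_0$ draws such a quadruple, independently of the past. It applies $u(t)=v_{j_0}(t)+h(t-t_0)$ until the first integer time $T_{j_0-1}\ge t_0$ after which the second term vanishes. It then runs through the stages $j=j_0,j_0+1,\dots$, with
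$$
b=N(1+L_\rho)+1,\qquad \varepsilon_j=j^{-1/2},\qquad \delta_j=j^{-2}.
$$
Stage $j$ starts at $T_{j-1}$ and has three parts.

- **(S1)** Perform the experiment of Lemma 2.3 for $(v,\varepsilon,\delta,M,T)=(v_j,\varepsilon_j,\delta_j,j,T_{j-1})$. It ends at $T_j'$ and returns $\hat D_j$.
- **(S2)** Apply $u=v_j$ until $T_j:=jT_j'$, and compute $\mu_j:=T_j^{-1}\int_0^{T_j}z(t)\,dt$.
- **(S3)** Let $v_{j+1}$ be the first $v\in\mathcal V_{N,j}$ which satisfies
$$
\|v(t)-v_j(t)\|\le\varepsilon_j\quad\text{for all }t\ge T_j/2, \tag{12}
$$
$$
\Big\|\hat D_j(v^t)-\rho(t)-\hat D_j(v_j^{T_j})+\rho(T_j)+\frac{\mu_j}{j}\Big\|\le2\delta_j\quad\text{for all }t\ge T_j. \tag{13}
$$

The trial ends, and a recovery begins, as soon as $\|z\|$ reaches $2\nu+3\theta$ or (S3) finds no such $v$.

Condition (13) asks for an input whose predicted error is nearly constant in time. It involves only differences of $\hat D_j$, which are reliable by Lemma 2.3. The term $\mu_j/j$ is a slow integral action on the remaining constant. All stage data range over countable sets, so the choices above are measurable.

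## 4 Funnel control – main results

**Theorem 4.1.** *Consider a system (1) in $\mathcal N_{m,r}$, a reference $y_{\rm ref}\in W^{r+1,\infty}$ and an admissible noise, and assume (K1)–(K3). Under the controller of Section 3, for every outcome of the random choices:*

*(i) the closed loop has a unique solution on $\mathbb R_{\ge0}$, and $u$ is locally bounded;*

*(ii) $x$ is bounded, and $\|e_i(t)\|<\psi_i(t)$ for all $t\ge0$ and $i=1,\dots,r$.*

*If the system belongs to $\mathcal S_{m,r}$, then almost surely:*

*(iii) there are only finitely many recoveries, and $u$ and $k$ are bounded;*

*(iv) the noise enters the asymptotic error only through its average:*
$$
\limsup_{t\to\infty}\|e_r(t)\|\le\limsup_{t\to\infty}\|\bar n(t)\|,\qquad \limsup_{t\to\infty}\|e(t)\|\le\frac1{p(0)}\limsup_{t\to\infty}\|\bar n(t)\| ;
$$

*(v) if $\bar n(t)\to0$, then $e^{(i)}(t)\to0$ for $i=0,\dots,r-1$, and $u(t)-F[\rho](t)\to0$.*

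*Proof. Step 1: We show (i) and (ii).* As long as $\|e_r\|<\psi_r$, the signal $\xi$ is bounded by $\|\psi_r\|_\infty+\|\rho\|_\infty$. Since the $\zeta$-equation is forgetting, $x$ then stays in a compact set $X$ which does not depend on the random choices.

Every recovery starts with $\|z\|<\beta$. At time 0 this follows from (K2), and at later times from $2\nu+3\theta<\psi_r-\nu$. While $\|z\|<\beta$, we have $\|e_r\|<\psi_r$, because $\theta\le\beta\le\psi_r-\nu$. The function $n$ is Lipschitz on $[t_a,t_a+1]$, and $\Gamma+\Gamma^\top$ is uniformly positive definite on $X$. Hence there are $\gamma_1,\gamma_2>0$ such that $\omega=z/\beta$ satisfies
$$
\frac{d}{dt}\|\omega\|^2\le\gamma_1-\gamma_2\frac{\|\omega\|^2}{1-\|\omega\|^2}
$$
almost everywhere. So $\|\omega\|$ stays bounded away from 1. The unique solution exists throughout the recovery, $k$ and $u$ are bounded there, and at its end
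$$
\|z(t_0)\|<\theta,\qquad \|e_r(t_0)\|<\nu+\theta. \tag{14}
$$

During a trial, the input is bounded and $\|e_r\|\le3\nu+3\theta<\psi_r$, so the solution continues. Each recovery and each completed stage takes at least one unit of time. This proves (i), and (ii) for $i=r$. For $i<r$, downward induction with (K1) and (K2) gives
$$
\|e_i(t)\|\le\mathrm e^{-k_it}\|e_i(0)\|+\int_0^t\mathrm e^{-k_i(t-s)}\psi_{i+1}(s)\,ds<\psi_i(t).
$$

From now on the system belongs to $\mathcal S_{m,r}$. The symbols $\Lambda,\lambda$ denote positive constants which may change from line to line. They may depend on the system, $x^0$, the reference, the design parameters and $N$. They do not depend on $j$, $j_0$, the starting time of the trial, or the remaining random choices.

*Step 2: We relate the model to the system.* Call stage $j$ *calibrated* if the conclusion (9) holds for the model which its experiment would return without interruption. If the experiment is completed, this model is $\hat D_j$.

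Each stage starts in $X$ and uses inputs bounded by $b$. By Lemma 2.3, there is $j_*(N)$ such that, conditionally on the past, a stage $j\ge j_*(N)$ is calibrated with probability at least $1-j^{-2}$.

Define
$$
E_j:=P[v_j]-\rho,\qquad c_{j+1}:=E_j(T_j)-\mu_j/j .
$$
Suppose that stage $j$ is calibrated and that $v\in\mathcal V_N$ satisfies (12). By (9), for $t\ge T_j$,
$$
\text{the vector in (13) differs from } P[v](t)-\rho(t)-c_{j+1}\text{ by at most }\delta_j. \tag{15}
$$
If such a stage selects $v_{j+1}$, we therefore obtain the following property with $j+1$ in place of $j$:
$$
\|E_j-c_j\|\le3\delta_{j-1}\quad\text{on }[T_{j-1},\infty). \tag{16}
$$

On $[T_j/2,T_j]$ the input equals $v_j$, which is within $\varepsilon_j$ of $v_{j+1}$ by (12). During stage $j+1$ it is within $2\varepsilon_{j+1}$ of $v_{j+1}$. Applying (6) with $s=T_j/2\ge j/2$, we find
$$
\|e_r(t)-c_{j+1}\|\le\Lambda j^{-1/2}\quad\text{throughout stage }j+1. \tag{17}
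$$

*Step 3: We derive a recursion for $c_j$.* Suppose that (16) holds for the index $j$ and that (S2) is completed. Then $\|c_j\|\le\Lambda$ by (5). By (6),
$$
\|e_r(t)-c_j\|\le\Lambda\mathrm e^{-\lambda(t-T_j')}+3\delta_{j-1}\quad\text{on }[T_j',T_j].
$$
On $[0,T_j']$ the same difference is bounded by $\Lambda$. Since $T_j'/T_j=1/j$, averaging (3) gives $\|\mu_j-c_j-\bar n(T_j)\|\le\Lambda/j$. Inserting this and (16) in the definition of $c_{j+1}$ yields
$$
\big\|j\,c_{j+1}-(j-1)c_j+\bar n(T_j)\big\|\le\Lambda/j. \tag{18}
$$
In particular, $\|c_{j+1}-c_j\|\le\Lambda/j$.

*Step 4: We identify a favourable draw.* Consider a trial starting at $t_0$. Put
$$
\xi^\sharp(t)=\rho(t)+\mathrm e^{-(t-t_0)}e_r(t_0),
$$
and let $\zeta^\sharp$ solve $\dot\zeta^\sharp=g(\zeta^\sharp,\xi^\sharp)$ with $\zeta^\sharp(t_0)=\zeta(t_0)$. The input
$$
u^\sharp=\Gamma(\xi^\sharp,\zeta^\sharp)^{-1}\big(\dot\xi^\sharp-a(\xi^\sharp,\zeta^\sharp)\big)
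$$
produces exactly this solution.

By (2) and $x(t_0)\in X$, the function $h^\sharp(s):=(u^\sharp-F[\rho])(t_0+s)$ is Lipschitz and decays exponentially, with constants independent of $t_0$ and $x(t_0)$. All possible $h^\sharp$ thus lie in one totally bounded set of continuous functions vanishing at infinity.

We now make four choices, in this order.

1. Fix $N$ as in Lemma 2.1(a) for $R_0=\nu+\theta$.
2. Fix $j_0\ge\max\{4,j_*(N)\}$, large enough for the estimates below.
3. Fix $v_{j_0}\in\mathcal V_{N,j_0}$ with $\|v_{j_0}-F[\rho]\|_\infty\le j_0^{-3}$.
4. Fix a finite set $\mathcal H_0\subset\mathcal H$ which approximates every possible $h^\sharp$ within $j_0^{-1/2}$.

Call the draw *favourable* if it equals $(N,j_0,v_{j_0},h)$ with $h\in\mathcal H_0$ and $\|h-h^\sharp\|_\infty\le j_0^{-1/2}$. Conditionally on the past, this has probability at least some $\pi_0>0$, which is the same for all trials.

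*Step 5: We show that a favourable trial never ends if all its stages are calibrated.* Until the end of stage $j_0$ we have $\|u-u^\sharp\|\le4j_0^{-1/2}$. By (2) and (14),
$$
\|e_r\|\le\nu+\theta+\Lambda j_0^{-1/2}\le\nu+2\theta .
$$
Thus $\|z\|$ stays below $2\nu+3\theta$ during this time. Moreover, (5) shows that (16) holds for $j=j_0$ with $c_{j_0}:=0$.

Suppose inductively that the trial has reached (S3) of stage $j$, and that (16) holds for $j_0,\dots,j$. Summing (18) gives
$$
\|c_{j+1}\|\le\nu+\Lambda\frac{\log j}j\le\nu+\theta .
$$
Hence $F[\rho+c_{j+1}]\in\mathcal V_N$, and some $v\in\mathcal V_{N,j}$ is within $j^{-3}$ of it.

For $t\ge T_j/2$ we have $t-T_{j-1}\ge j/4$. Lemma 2.1(b), together with (16) and (18), gives
$$
\|v(t)-v_j(t)\|\le\Lambda/j\le\varepsilon_j,\qquad t\ge T_j/2 .
$$
So $v$ satisfies (12). By (5), $\|P[v]-\rho-c_{j+1}\|_\infty\le\Lambda j^{-3}\le\delta_j$, so (15) shows that $v$ also satisfies (13).

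Therefore (S3) selects some $v_{j+1}$, and (16) holds for $j+1$. By (17), $\|e_r\|\le\nu+2\theta$ throughout stage $j+1$, so $\|z\|$ does not reach the threshold. This completes the induction.

*Step 6: We show (iii).* We have $\sum_{j\ge4}j^{-2}<\frac12$. By Steps 2, 4 and 5, each trial lasts forever with conditional probability at least $\pi_0/2$. Almost surely there is thus a last trial. Its input is bounded, and so are $u$ and $k$ in the finitely many recoveries and trials before it.

*Step 7: We show (iv) and (v).* The last trial need not be favourable. However, by Step 2 and the Borel–Cantelli lemma, almost surely every trial has only finitely many stages which are not calibrated. So in the last trial, (16)–(18) hold for all $j$ from some $j_1$ on. Summing (18) gives
$$
c_{j+1}=-\frac1j\sum_{i=j_1}^j\bar n(T_i)+O\Big(\frac{\log j}j\Big).
$$
With (17), this proves the first inequality in (iv). The second follows because $\dot e_i=-k_ie_i+e_{i+1}$ implies
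$$
\limsup\|e_i\|\le k_i^{-1}\limsup\|e_{i+1}\| .
$$

If $\bar n\to0$, then all $e_i$ tend to zero, and hence so do $e,\dots,e^{(r-1)}$. Finally, during stage $j+1$ we have $\|u-v_j\|\le3\varepsilon_j$, and Lemma 2.1(b) gives $\|v_j-F[\rho]\|\le\Lambda(1/j+\|c_j\|)$. Since $c_j\to0$, this proves (v). ∎

For linear systems the additive constant can be identified too, and instability can be handled by a constant gain. Call $G\in\mathcal D_M$ *linear* if
$$
G(a_1w+a_2w')=a_1G(w)+a_2G(w')\quad\text{whenever }|a_1|+|a_2|\le1 .
$$
The *linear version* of the controller uses only linear elements of $\mathcal D_M$, and replaces (13) by
$$
\|\hat D_j(v^t)-\rho(t)\|\le2\delta_j\quad\text{for all }t\ge T_j .
$$
Given $K\in\mathbb R^{m\times m}$ such that $A_K:=A-BKCp(A)$ is Hurwitz, let $\mathcal T_K$ be the zero-state input-output operator of $(A_K,BK,Cp(A))$. We write $\|\mathcal T_K\|$ for its $L^\infty$-gain.

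**Theorem 4.2.** *Let $(A,B,C)\in\Sigma_{m,r}$, let $A_K$ be Hurwitz, and let $\gamma\ge\|\mathcal T_K\|$. Assume (K1), and assume that (K2), (K3) hold with $\nu'=(1+\gamma)\nu$ and $\psi_r'=\psi_r-\gamma\nu$ in place of $\nu$ and $\psi_r$. Apply*
$$
u=u'-K(z+\rho),
$$
*where $u'$ is generated by the linear version with parameters $\nu',\psi_r'$. Then, for every $y_{\rm ref}\in W^{r+1,\infty}$ and every admissible noise, (i)–(iii) of Theorem 4.1 hold, and almost surely*
$$
e_r(t)+(\mathcal T_Kn)(t)\to0 .
$$
*In particular:*

*(a) If $A$ is Hurwitz, then $K=0$, $\gamma=0$ gives $e^{(i)}\to0$, $i=0,\dots,r-1$, for every admissible noise.*

*(b) In general, $\limsup\|e_r\|\le\|\mathcal T_K\|\limsup\|n\|$. For $K=\kappa\Gamma^{-1}$ and large $\kappa$, the matrix $A_K$ is Hurwitz and $\|\mathcal T_K\|\le1+O(1/\kappa)$.*

*Proof. Step 1: We treat $K=0$.* The linear elements of $\mathcal D_M$ form a compact set, which contains $D$ for large $M$. Suppose that a linear $G$ satisfies the hypothesis of Lemma 2.2. Take $w^-\in\Omega$, $w\in\mathcal K$ and $a_1=\varepsilon/(2b)$. Then
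$$
\big((1-a_1)w^-+a_1w,\;w^-\big)\in\Pi,
$$
so $G(w)=G(w^-)$. Since $G(0)=0$, we get $G=0$.

The proof of Lemma 2.3 therefore yields $\|\hat D-D\|\le\delta$ on all of $\mathcal K$ in place of (9). The proof of Theorem 4.1 then applies with $c_j:=0$ for all $j$. Statement (15) holds for the new selection rule, and (18) is not needed. Now (17) gives $e_r\to0$.

*Step 2: We reduce the general case to Step 1.* Let $\xi'$ be the signal $\xi$ of the system $(A_K,B,C)$ with input $u'$ and initial state $x^0$. This system is stable and belongs to $\Sigma_{m,r}$. By superposition,
$$
\xi=\xi'-\mathcal T_Kn,\qquad z=\xi'-\rho+(n-\mathcal T_Kn).
$$
The new noise $n-\mathcal T_Kn$ is locally Lipschitz, bounded by $\nu'$ and independent of the seed. By Step 1, $\|\xi'-\rho\|<\psi_r'$ for all times, and $\xi'-\rho\to0$ almost surely. Hence $\|e_r\|<\psi_r$ and $e_r+\mathcal T_Kn\to0$. The bounds on $e_1,\dots,e_{r-1}$ follow from (K1) and (K2) as before.

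*Step 3: We show (b).* The first inequality holds because $A_K$ is Hurwitz. For $K=\kappa\Gamma^{-1}$, the form (4) shows that $\tilde\xi=\mathcal T_Kn$ solves
$$
\dot{\tilde\xi}=-\kappa\tilde\xi+\kappa n+\mathcal L\tilde\xi ,
$$
where $\mathcal L$ is a stable linear system independent of $\kappa$. For $\kappa>\|\mathcal L\|$, the small gain theorem gives stability and $\|\mathcal T_K\|\le(1-\|\mathcal L\|/\kappa)^{-1}$. ∎

**Remark 4.3.** Part (a) uses no system parameters. For unstable systems, $K$ and $\gamma$ require some knowledge, comparable to the sufficiently large gain in [1]. For instance, $K=\kappa I$ stabilizes for all large $\kappa$ [19].

Without noise, the same device applies to every system in $\mathcal N_{m,r}$ which the feedback $u=u'-K\xi$ brings into $\mathcal S_{m,r}$. Theorem 4.1 then gives almost sure asymptotic tracking of arbitrary references in $W^{r+1,\infty}$, with an eventually constant gain and a funnel which does not shrink.

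## 5 Limits of noise rejection

We now show that randomization, stability and the restriction on the average cannot be dispensed with. The controllers in this section are arbitrary in the sense of Section 1.2, and $\nu>0$.

**Theorem 5.1.**

*(a) Let $(A,B,C)\in\Sigma_{m,r}$, and let $\rho$ have zero time average without tending to zero. Suppose that a deterministic controller achieves $e_r\to0$ without noise. Then for all small $\varepsilon>0$ there is an admissible noise with $\bar n\to0$ and $\limsup\|n\|>0$, for which this controller, applied to $(A,B,(1+\varepsilon)C)$ with the same initial state, gives $e_r+n\to0$.*

*(b) Let $(A,B,C)\in\Sigma_{m,r}$, where $A$ is not Hurwitz. For every controller, even one designed for this system, there are an initial state arbitrarily close to $x^0$ and an admissible noise such that, with probability at least $\frac12$,*
$$
\limsup\|e_r\|\ge\limsup\|n\|>0 .
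$$
*If $A$ has a nonzero eigenvalue with nonnegative real part, the noise can be chosen with $\bar n\to0$.*

*(c) Suppose that a controller achieves $e\to0$ almost surely for a system in $\mathcal S_{m,r}$ without noise. Then for every small $c\in\mathbb R^m$ there is a system in $\mathcal S_{m,r}$ for which the constant noise $n_0=c$, $n_1=\dots=n_{r-1}=0$ gives $e\to-c$ almost surely.*

*Proof.* (a) Let $y,\xi$ be the signals of the noise-free loop. They are fixed functions, since the controller is deterministic. For the second system, take $n_i=-\varepsilon y^{(i)}$. The measurements and the input are then the same in both loops. Here $n=-\varepsilon\xi$ and $\xi-\rho\to0$, so the noise has the stated properties. The new error is $(1+\varepsilon)\xi-\rho=(\xi-\rho)-n$.

(b) Let $Aw=s_0w$ with $w\ne0$ and $\operatorname{Re}s_0\ge0$, taking $w$ real if $s_0$ is real. The minimum phase property implies $Cw\ne0$. Put
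$$
x_f(t)=\operatorname{Re}(\mathrm e^{s_0t}w),\qquad \omega(t)=Cp(A)x_f(t).
$$
Then $\omega\not\equiv0$. We use noise of the form $n_i=-g\,CA^ix_f$ with a scalar function $g$, so that $n=-g\omega$.

Suppose first that $\operatorname{Re}s_0=0$. The initial states $x^0\pm\varepsilon x_f(0)$ with $g=\pm\varepsilon$ give the same measurements, and their errors $e_r$ differ by $2\varepsilon\omega$. For each seed, one of the two errors has upper limit at least $\varepsilon\max\|\omega\|=\limsup\|n\|$. So one of them does so with probability at least $\frac12$. If $s_0\ne0$, then $\bar n\to0$.

Now suppose that $\operatorname{Re}s_0>0$, so that $\max_{[0,t]}\|\omega\|$ is comparable to $\mathrm e^{t\operatorname{Re}s_0}$ for large $t$. Choose times $t_l\ge l^2$ with $t_{l+1}>t_l+1$ such that
$$
\frac1{a_l}:=\|\omega(t_l)\|=\max_{[0,t_l]}\|\omega\|,\qquad a_{l+1}\le2^{-l}a_l .
$$
Choose Lipschitz cut-offs $\chi_l$ with values in $[0,1]$, equal to 1 on $[0,t_l]$ and to 0 after $t_l+1$, which fall so quickly that $a_l\chi_l\|\omega\|\le1+1/l$. For signs $\sigma_l$, take
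$$
x(0)=x^0+\varepsilon\sum_l\sigma_la_l\,x_f(0),\qquad g=\varepsilon\sum_l\sigma_la_l\chi_l .
$$
For small $\varepsilon$ this noise is admissible, and $\limsup\|n\|=\varepsilon$. The integrals of $a_l\chi_l\|\omega\|$ are uniformly bounded and $t_l\ge l^2$, so $\bar n\to0$.

On $[0,t_l]$, the measurements and hence the input do not depend on $\sigma_l,\sigma_{l+1},\dots$. Therefore
$$
e_r(t_l)=X_l+\varepsilon\sigma_la_l\omega(t_l)+o(1),
$$
where $X_l$ depends only on the seed and $\sigma_1,\dots,\sigma_{l-1}$. At least one of the two vectors $X_l\pm\varepsilon a_l\omega(t_l)$ has norm at least $\varepsilon$. If the signs are independent fair coins, the reverse Fatou lemma gives $\limsup\|e_r\|\ge\varepsilon$ with probability at least $\frac12$. By Fubini's theorem, the same holds for some fixed sequence of signs.

(c) Replace $y$ by $y+c$ in the arguments of $f,\Gamma,q$, and decrease the initial output by $c$. The new system is in $\mathcal S_{m,r}$, and for the same input its output is $y-c$. With the stated noise, the measurements are unchanged. ∎

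Part (c) shows that the bound in Theorem 4.1(iv) is attained. Part (b) and Theorem 4.2 determine the infimum of the asymptotic gains from small noise $n$ to $e_r$ which can be guaranteed for a system in $\Sigma_{m,r}$ with uncertain initial state. It is 0 if $A$ is Hurwitz and 1 otherwise.

## 6 Illustrative example

Consider
$$
\dot y=-2y-y^3+\sin\eta+u,\qquad \dot\eta=-2\eta+y .
$$
The symmetric part of its Jacobian is at most $-I$, so the system belongs to $\mathcal S_{1,1}$. Take
$$
y_{\rm ref}(t)=\sin\big(2t+t\sin\log(1+t)\big),\qquad n=-\nu\,y_{\rm ref}.
$$
The frequency of this reference sweeps an interval forever, so it solves no linear differential equation with constant coefficients. The noise imitates a wrongly calibrated sensor gain, and no filter can separate it from the reference. Any controller which drives the measured error to zero leaves the true error $\nu y_{\rm ref}+o(1)$.

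The derivative of the phase is at least $2-\sqrt2$, and its second derivative is $O(1/t)$. Integration by parts therefore gives $\bar n(t)=O(t^{-1}\log t)$. Under (K2) and (K3), Theorem 4.1 keeps the true error in the funnel and gives $e(t)\to0$ almost surely.

By contrast, the example system in [1] has eigenvalues $-1,1,3$. By Theorem 5.1(b), no controller brings its worst-case asymptotic gain from $n$ to $e_r$ below 1. An internal model may still reduce the feedback gain there, as observed in [1].

**Remark 6.1 (scope).** The lengths of our experiments come from a compactness argument and the initial search is random, so the controller establishes what is possible and is not a practical design. We do not treat disturbances acting on the dynamics, or sensor errors which depend on the output. For systems in $\mathcal N_{m,r}\setminus\mathcal S_{m,r}$, Theorem 4.1 guarantees the funnel but only a locally bounded input. Convergence rates, and references which are revealed only online, remain open.
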